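# Generalization Bounds for Adversarial Training Based on Mean Expansiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian & Mao (2025) bound the generalization gap of adversarial training through the worst-case expansiveness of the training and evaluation attacks. The sign-PGD attack is discontinuous, and for it their bound does not vanish with the sample size $n$. We show that expansiveness is needed only on average over the data distribution. When this mean expansiveness is finite and the step sizes have bounded sum, the gap is $\mathcal O(1/n)$, for non-convex losses and any number of passes over the data. Sign-PGD has finite mean expansiveness under a margin condition. For inputs with a bounded, compactly supported density in dimension at least three, we prove that this condition holds for generic losses. A lower bound, attained by sign-PGD itself, shows that the rate in $n$ and the exponent in the training time are both exact. Uniform stability fails in the same example, so it cannot yield our result.

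## 1 INTRODUCTION

Adversarial training (AT) updates a model on inputs that have been attacked at the current weights. Its standard attack is sign-PGD, which moves the input repeatedly along the sign of the loss gradient (Madry et al., 2018). Models trained this way often resist the attack much better on the training set than on new data (Rice et al., 2020).

Tian & Mao (2025) relate this gap to *expansiveness*, the largest rate at which an attacked input can move when the weights move. Their main theorem treats a training attack $\pi$ and an evaluation attack $J$, and it leaves two difficulties. First, the bound is at least of order $2^T/n$ after $T$ steps. Second, expansiveness is a supremum over examples, so one example at which a gradient sign flips makes it unbounded at small scales. The first difficulty is eased by keeping track of the step sizes in their proof. The second excludes the attack used in practice. Their bound for sign-PGD tends to a positive constant, and they leave open whether the gap itself vanishes.

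A small change of the weights typically flips a sign for only a small fraction of the examples. We therefore define a *mean expansiveness* $\bar q$, which averages over examples. It never exceeds the Lipschitz constant of the attack, and it can be finite for discontinuous attacks. With $\mathcal T$ denoting the sum of the step sizes, we bound the gap by

$$\frac{2L_{\mathcal W}\big(L_{\mathcal W}+L_{\mathcal X}\bar q(J)\big)}{n}\,\big(1+\Gamma_{\mathcal X}\bar q(\pi)\mathcal T\big)\,\frac{e^{\kappa\mathcal T}-1}{\kappa},\qquad \kappa=\beta+\Gamma_{\mathcal X}\bar q(\pi).$$

Here $L_{\mathcal W},L_{\mathcal X},\Gamma_{\mathcal X},\beta$ are the Lipschitz and smoothness constants assumed by Tian & Mao. The number of passes does not appear.

The obstacle in the proof is data reuse. After one pass the weights depend on every example, and they may have moved onto the discontinuities belonging to those very examples. We handle this by following the set of all weights that arise when $k$ examples are varied. Varying one more example makes this set independent of that example. The result is a hierarchy of inequalities linking $k$ to $k+1$, which can be bounded in closed form.

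We then apply the bound to sign-PGD and show that its hypothesis holds almost surely after an arbitrarily small random change of the loss. Finally, we prove that the exponent $\kappa$ cannot be lowered, even for sign-PGD on a one-dimensional problem.

## 2 OTHER RELATED WORKS

**Stability of adversarial training** Most analyses build on Bousquet & Elisseeff (2002) and Hardt et al. (2016). For convex losses and exact attacks, Xing et al. (2021) apply the non-smooth bounds of Bassily et al. (2020). Xiao et al. (2022) and Wang et al. (2024) use approximate smoothness, which leaves a term that does not vanish when $T\ge n$. Cheng et al. (2024) obtain vanishing bounds for free and fast AT with $\ell_2$ attacks, assuming a lower bound on the input gradient that makes the normalized step Lipschitz. Xiao et al. (2024) restore stability by changing the algorithm, and Zhang et al. (2024) study wide two-layer networks. Lower bounds on uniform stability appear in several of these works and in Zhang et al. (2022). Our lower bound concerns the generalization gap itself.

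**Average stability and related techniques** Our passage from stability to generalization is the standard replace-one argument (Shalev-Shwartz et al., 2010). Kuzborskij & Lampert (2018) use distributional curvature within a single pass. Lei & Ying (2020) allow many passes under regularity conditions on each example. Placing a local supremum inside an expectation is a classical device for discontinuous estimating equations (Andrews, 1994; Chen et al., 2003). Our hierarchy is analogous to the entropy hierarchy that Lacker (2021) uses for interacting diffusions, although ours concerns diameters and needs no injected noise. Genericity is meant in the spirit of Hunt et al. (1992), and its proof adapts the martingale method of Shmerkin & Suomala (2018).

## 3 PROBLEM SETUP AND PRELIMINARIES

Examples $z=(x,y)$ lie in $\mathbb R^d\times\mathcal Y$, with $\mathcal Y$ finite. The training set $S=(z_1,\dots,z_n)$ is drawn from $\mathcal D^n$. Weights lie in a closed convex set $\mathcal W\subseteq\mathbb R^p$ with nonempty interior. Norms and diameters are Euclidean unless marked otherwise, and $\Pi$ denotes Euclidean projection. Throughout, as in Tian & Mao (2025), the loss satisfies

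$$|f(w,x,y)-f(w',x',y)|\le L_{\mathcal X}\|x-x'\|+L_{\mathcal W}\|w-w'\|,\tag{1}$$

$$\|\nabla_wf(w,x,y)-\nabla_wf(w',x',y)\|\le\Gamma_{\mathcal X}\|x-x'\|+\beta\|w-w'\|.\tag{2}$$

In particular, $\|\nabla_wf\|\le L_{\mathcal W}$ on $\mathcal W$.

**Induced loss and generalization gap** A *perturbation* is a Borel map $J$ with $J(z,w)\in\mathbb B_\infty(x,\epsilon)$, the $\ell_\infty$ ball of radius $\epsilon$ around $x$. It induces the loss $f_J(w,z)=f(w,J(z,w),y)$. We write $J^*$ for an exact maximizer of the loss over this ball. The gap of an algorithm $A$ is

$$\mathrm{GG}_n(J,A)=\mathbb E_{S,A}\Big[\mathbb E_{z\sim\mathcal D}f_J(A(S),z)-\frac1n\sum_{i=1}^nf_J(A(S),z_i)\Big].$$

Let $S\simeq S'$ mean that two datasets differ in at most one example. The uniform stability and the uniform argument stability of $A$ are

$$\Delta_n(J,A)=\sup_{S\simeq S',\,z}\mathbb E_A\big[f_J(A(S),z)-f_J(A(S'),z)\big],\qquad \delta_n(A)=\sup_{S\simeq S'}\mathbb E_A\|A(S)-A(S')\|.$$

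**Mean expansiveness** The $c$-expansiveness $q_c(J)$ of Tian & Mao is the supremum of $\|J(z,w)-J(z,w')\|/\|w-w'\|$ over all $z$ and all $\|w-w'\|>c$. For $V\subseteq\mathcal W$, put $J(z,V)=\{J(z,w):w\in V\}$. For $c\ge0$ we define

$$\bar q_c(J)=\sup_{V:\;0<\operatorname{diam}V<\infty}\ \frac{\mathbb E_{z\sim\mathcal D}\operatorname{diam}J(z,V)}{\operatorname{diam}V+c},\qquad \bar q(J)=\bar q_0(J).\tag{3}$$

Directly from the definition,

$$\bar q_c(J)\le\min\{q_0(J),\ 2\epsilon\sqrt d/c\}.\tag{4}$$

The expectation in (3) is an outer expectation if necessary. The diameters that we integrate over training sets are suprema of Borel functions over Euclidean parameters. They are therefore universally measurable, and Tonelli's theorem applies to them.

**Mean stability** Fix the internal randomness of $A$. Let $V^{\{i\}}$ be the set of outputs obtained when the $i$-th example of $S$ ranges over $\mathbb R^d\times\mathcal Y$. Define

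$$\bar\delta_n(A)=\frac1n\sum_{i=1}^n\mathbb E_{S,A}\operatorname{diam}V^{\{i\}}.$$

**Lemma 3.1.** *For every $c^*\ge0$ with $\bar q_{c^*}(J)<\infty$,*

$$|\mathrm{GG}_n(J,A)|\le\big(L_{\mathcal W}+L_{\mathcal X}\bar q_{c^*}(J)\big)\bar\delta_n(A)+L_{\mathcal X}c^*\bar q_{c^*}(J).$$

*Moreover, $|\mathrm{GG}_n(J^*,A)|\le L_{\mathcal W}\bar\delta_n(A)$.*

All proofs are given in Appendix A.

## 4 MEAN STABILITY OF ADVERSARIAL TRAINING

**AT algorithms** The algorithm $A_\pi$ starts at a fixed $w_0\in\mathcal W$ and draws batches of indices independently of $S$. Let $\nu_t\in\mathbb R^n$ be the uniform probability vector on the $t$-th batch. The algorithm returns $w_T$, where

$$w_{t+1}=\Pi_{\mathcal W}\Big[w_t-\tau_t\sum_{j=1}^n\nu_t(j)\,\nabla_wf\big(w_t,\pi(z_j,w_t),y_j\big)\Big],\qquad 0\le t<T.\tag{5}$$

The gradient acts only on the first argument of $f$. We require

$$\mathbb E\langle\nu_s,\nu_t\rangle\le1/n\qquad(s<t).\tag{6}$$

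Independent uniform batches give equality. Reshuffling at every epoch also satisfies (6), because batches within an epoch are disjoint. The algorithm of Tian & Mao has $\mathcal W=\mathbb R^p$ and independent batches of size one.

Let $\sigma\in\mathbb R$ be such that, for all $t,x,y$,

$$w\mapsto w-\tau_t\nabla_wf(w,x,y)\ \text{ is }(1+\sigma\tau_t)\text{-Lipschitz on }\mathcal W.\tag{7}$$

By (2), the choice $\sigma=\beta$ is always valid. Finally, set

$$\mathcal T=\sum_{t<T}\tau_t,\qquad H(\kappa)=\sum_{s<T}\tau_s\prod_{s<u<T}(1+\kappa\tau_u),\qquad h(\kappa)=\int_0^{\mathcal T}e^{\kappa s}\,ds,$$

and let $H'$ be the derivative of the polynomial $H$.

**Theorem 4.1.** *Assume (1), (2), (6) and (7). Let $c\ge0$ be such that $g=\Gamma_{\mathcal X}\bar q_c(\pi)$ is finite, and put $\kappa=\sigma+g$. Then*

$$\bar\delta_n(A_\pi)\le\frac{2L_{\mathcal W}}n\big(H(\kappa)+gH'(\kappa)\big)+cgH(\kappa).\tag{8}$$

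Together with Lemma 3.1, this gives the main result.

**Theorem 4.2.** *Under the conditions of Theorem 4.1, let $B$ be the right side of (8). For every perturbation $J$ and every $c^*\ge0$ with $\bar q_{c^*}(J)<\infty$,*

$$|\mathrm{GG}_n(J,A_\pi)|\le\big(L_{\mathcal W}+L_{\mathcal X}\bar q_{c^*}(J)\big)B+L_{\mathcal X}c^*\bar q_{c^*}(J).\tag{9}$$

*In particular, suppose that $\bar q(\pi)$ and $\bar q(J)$ are finite, and take $g=\Gamma_{\mathcal X}\bar q(\pi)$. If $\kappa=\sigma+g\ge0$, then*

$$|\mathrm{GG}_n(J,A_\pi)|\le\frac{2L_{\mathcal W}\big(L_{\mathcal W}+L_{\mathcal X}\bar q(J)\big)}{n}\,(1+g\mathcal T)\,h(\kappa).\tag{10}$$

*For $J=J^*$, (10) holds with the term $L_{\mathcal X}\bar q(J)$ deleted and with no condition on $J^*$.*

For example, step sizes $\tau_t=a/(t+1)$ give a gap of $\mathcal O(T^{a\kappa}\log T/n)$ when $\kappa>0$. If $a\kappa<1$, this allows the number of passes to grow as a power of $n$.

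**Convex and strongly convex losses** Suppose that each $f(\cdot,x,y)$ is $\beta$-smooth and $\mu$-strongly convex on $\mathbb R^p$, with $\mu\ge0$, and that $\tau_t\le1/\beta$. The standard contraction estimate for a gradient step gives (7) with $\sigma=-\mu$. For convex losses, (10) thus holds with $\kappa=g$. Strong convexity can remove the dependence on time.

**Corollary 4.3.** *In this setting, if $g=\Gamma_{\mathcal X}\bar q(\pi)<\mu$, then for every $T$,*

$$|\mathrm{GG}_n(J,A_\pi)|\le\big(L_{\mathcal W}+L_{\mathcal X}\bar q(J)\big)\,\frac{2L_{\mathcal W}\,\mu}{n(\mu-g)^2}.$$

Corollary 4.4 of Tian & Mao requires the worst-case expansiveness to be below $\mu/(2\Gamma_{\mathcal X})$. Here the mean expansiveness need only be below $\mu/\Gamma_{\mathcal X}$. Section 6 shows that this threshold cannot be raised.

**Comparison with existing bounds** Theorem 4.2 of Tian & Mao states that, for $\tau_t\le1/\beta$ and $c^*\ge0$, there is $c>0$ with

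$$\mathrm{GG}_n(J,A_\pi)\le\big(L_{\mathcal W}+L_{\mathcal X}q_{c^*}(J)\big)\frac{2L_{\mathcal W}}{n\beta}\sum_{t=0}^T\Big(2+\frac{\Gamma_{\mathcal X}q_c(\pi)}\beta\Big)^t+2L_{\mathcal X}\epsilon\sqrt d\,Q(c^*).\tag{11}$$

Here $Q(c^*)$ is the probability that two neighboring runs end within distance $c^*$. The value of $c$ is determined by the trajectories, so it can depend on $n$ and $T$. In (9) both scales are chosen freely, and no term $Q$ occurs. Letting $c\to\infty$ in (8) and using (4) gives

$$\bar\delta_n(A_\pi)\le\big(2L_{\mathcal W}/n+2\Gamma_{\mathcal X}\epsilon\sqrt d\big)H(\sigma)$$

for every attack. For convex losses this recovers the non-vanishing bound of Xiao et al. (2022).

The substance of Theorem 4.2 lies in the regime $T\ge n$. For batches of size one, the first-visit argument of Hardt et al. (2016) gives

$$\bar\delta_n(A_\pi)\le\frac{2L_{\mathcal W}}n\sum_{t<T}(t+1)\tau_t\tag{12}$$

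for every $\pi$. This is already below the stability factor in (11), so a $1/n$ rate at fixed $T$ is elementary. With constant step sizes, however, (12) is of order $\mathcal T\,T/n$ and says nothing after one pass.

## 5 REVISIT OF SIGN-PGD BASED AT

Let $\operatorname{sgn}$ act coordinatewise, with $\operatorname{sgn}(0)=0$. The $K$-step sign-PGD attack is $\pi^{\rm sign}(z,w)=x^K$, where

$$x^0=x,\qquad x^{k+1}=\Pi_{\mathbb B_\infty(x,\epsilon)}\big[x^k+\lambda\operatorname{sgn}\nabla_xf(w,x^k,y)\big].$$

We use one half of the condition that Tian & Mao impose on the input gradient:

$$\|\nabla_xf(w,x,y)-\nabla_xf(w',x,y)\|\le\Gamma_{\mathcal W}\|w-w'\|.\tag{13}$$

Write $\partial_j$ for the derivative in the $j$-th input coordinate. The *margin* of the attack is

$$m(z,w)=\min_{0\le k<K}\ \min_{1\le j\le d}|\partial_jf(w,x^k,y)|.$$

In analogy with Mammen & Tsybakov (1999), we say that the *margin condition* holds if

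$$\Pr_{z\sim\mathcal D}[m(z,w)\le s]\le\rho s\qquad\text{for all }w\in\mathcal W,\ s>0.\tag{14}$$

This concerns a fixed weight vector and a fresh example. It asks nothing of the training examples at the trained weights.

If each of the $Kd$ derivatives in the margin has a density bounded by $\rho_0$, then (14) holds with $\rho=2Kd\rho_0$. For an explicit case, let $K=1$ and let the inputs lie in a cube on which $f$ is $C^2$ in $x$ with every $|\partial_j^2f|\ge\gamma$. On an axis-parallel segment in direction $j$, the set $\{|\partial_jf|\le s\}$ has length at most $2s/\gamma$. If each coordinate has conditional density at most $D$ given the others and the label, we may take $\rho=2dD/\gamma$, whatever the number of weights.

**Lemma 5.1** (Mean expansiveness of sign-PGD). *Under (13) and (14),*

$$\bar q(\pi^{\rm sign})\le2\epsilon\sqrt d\,\Gamma_{\mathcal W}\rho.$$

The right side of (10) increases with both expansiveness parameters, so we obtain the following.

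**Corollary 5.2.** *Assume (1), (2), (6), (13) and (14), and let $q=2\epsilon\sqrt d\,\Gamma_{\mathcal W}\rho$. If $J$ is $\pi^{\rm sign}$, the exact attack $J^*$, or the identity, then*

$$|\mathrm{GG}_n(J,A_{\pi^{\rm sign}})|\le\frac{2L_{\mathcal W}(L_{\mathcal W}+L_{\mathcal X}q)}n\,(1+\Gamma_{\mathcal X}q\mathcal T)\,h(\beta+\Gamma_{\mathcal X}q).$$

Under the margin condition, this replaces the constant in Corollary 5.2 of Tian & Mao by $\mathcal O(1/n)$. The attack is neither smoothed nor randomized. We next show that the condition is generic.

**Theorem 5.3.** *For every $d\ge3$ there is a random $C^2$ function $P:\mathbb R^d\to\mathbb R$, with $|P|,\|\nabla P\|,\|\nabla^2P\|\le1$ everywhere, that has the following property. Let $\mathcal W$ be bounded, let $f$ satisfy (1), (2) and (13), and let $\alpha>0$. With probability one, the loss*

$$f(w,x,y)+\alpha P(x)$$

*satisfies (14), with some finite $\rho$, for every $K,\lambda,\epsilon$ and every $\mathcal D$ whose input marginal has a bounded density with bounded support.*

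The function $P$ is drawn once and does not depend on $w$. It leaves $\nabla_wf$ unchanged and increases $L_{\mathcal X}$ by at most $\alpha$. The constant $\rho$ does not depend on $n$ or $T$. Hence, for almost every such loss and for bounded $\mathcal T$, sign-PGD training has gap $\mathcal O(1/n)$ uniformly in the number of passes. The case $\mathcal W=\mathbb R^p$ is included, because all iterates lie in the ball of radius $L_{\mathcal W}\mathcal T$ around $w_0$.

## 6 TIGHTNESS OF THE BOUNDS

The sign function still affects generalization through the size of $\bar q$. The next theorem shows that (10) describes this effect accurately in the worst case.

**Theorem 6.1.** *Fix $\sigma\in\mathbb R$ and positive $L_{\mathcal W},L_{\mathcal X},\Gamma_{\mathcal X},q,\mathcal T$. Put $g=\Gamma_{\mathcal X}q$, $\kappa=\sigma+g$ and $\beta=|\sigma|$. There is a problem with $d=p=1$ and $\partial_w^2f=-\sigma$, satisfying (1), (2), (13) and (14), in which the one-step sign-PGD attack $\pi$ has $\bar q(\pi)=q$ and the following hold. If $A_\pi$ is run with independent uniform batches of size one, $T=T(n)\ge n^2$ and $\tau_t=\mathcal T/T$, then*

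*(a)* $\displaystyle\liminf_{n\to\infty}\ n\,\mathrm{GG}_n(\pi,A_\pi)\ge\frac{L_{\mathcal W}(L_{\mathcal W}+L_{\mathcal X}q)}{128\,(1+g\mathcal T)}\,h(\kappa);$

*(b)* $\displaystyle\liminf_{n\to\infty}\delta_n(A_\pi)>0$ *and* $\displaystyle\liminf_{n\to\infty}\Delta_n(\pi,A_\pi)>0.$

For $\kappa\ge0$, part (a) matches (10) within a factor $256(1+g\mathcal T)^2$. The rate $1/n$, the linear dependence on the evaluation expansiveness and the exponent $\kappa$ are therefore all attained. The choices $\sigma=\beta$ and $\sigma=0$ cover non-convex and convex losses. For $\sigma=-\mu$ and $g>\mu$, the lower bound is unbounded in $\mathcal T$, so the threshold in Corollary 4.3 cannot be raised.

By part (b), both uniform stability parameters stay bounded away from zero while the gap is $\Theta(1/n)$. No sharper estimate of $\delta_n$ or $\Delta_n$ could prove Corollary 5.2.

Finally, the sets $V$ in (3) cannot be restricted to pairs of points.

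**Proposition 6.2.** *For every $n$ and all $\epsilon,\gamma>0$, there is a problem with $L_{\mathcal W}=\Gamma_{\mathcal X}=\mathcal T=1$, $L_{\mathcal X}=2$, $\beta=0$ and $\pi$ the identity, together with a perturbation $J$, such that*

$$\mathbb E_z\|J(z,w)-J(z,w')\|\le\gamma\|w-w'\|\ \text{ for all }w,w',\qquad\text{but}\qquad\mathrm{GG}_n(J,A_\pi)\ge\epsilon/2.$$

## 7 LIMITATIONS

Outside the strongly convex regime of Corollary 4.3, the bound can grow exponentially in $\mathcal T$. Theorem 6.1 shows that this is unavoidable under our assumptions, but it makes the bound numerically uninformative for long training of deep networks. A factor of order $(1+g\mathcal T)^2$ remains between the upper and lower bounds.

The margin condition can fail for a particular loss. An example is a linear classifier when a weight crosses zero, since all examples then flip together. Theorem 5.3 is qualitative: its constant depends on the loss, the distribution, $p$ and $\alpha$, and may be exponential in $d$. We have not estimated $\bar q$ on real data.

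## A PROOFS

**Proof of Lemma 3.1** We may assume $\bar\delta_n(A)<\infty$. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. Since $z_i$ is a fresh example for $A(S^{(i)})$,

$$\mathrm{GG}_n(J,A)=\frac1n\sum_i\mathbb E\big[f_J(A(S^{(i)}),z_i)-f_J(A(S),z_i)\big].$$

Use the same internal randomness in both runs. Both outputs lie in $V^{\{i\}}$, so by (1) the difference inside the expectation is at most

$$L_{\mathcal W}\operatorname{diam}V^{\{i\}}+L_{\mathcal X}\operatorname{diam}J(z_i,V^{\{i\}})$$

in absolute value. The set $V^{\{i\}}$ does not depend on $z_i$. Integrating over $z_i$ first and applying (3) proves the first claim. For the second, $f_{J^*}(\cdot,z)$ is a maximum of $L_{\mathcal W}$-Lipschitz functions, so the term $L_{\mathcal W}\operatorname{diam}V^{\{i\}}$ alone bounds the difference. $\square$

**Proof of Theorem 4.1** Fix the batches until Step 4. For $I\subseteq\{1,\dots,n\}$, let $V_t^I$ be the set of $t$-th iterates produced by all datasets that agree with $S$ outside $I$. This set depends only on $(z_j)_{j\notin I}$, increases with $I$, and has diameter at most $2L_{\mathcal W}\mathcal T$. Put

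$$\psi_t(I)=\mathbb E_S\operatorname{diam}V_t^I,$$

so that $\psi_0(I)=0$.

*Step 1: restoring independence.* Let $j\notin I$. The set $V_t^{I\cup\{j\}}$ contains $V_t^I$ and does not depend on $z_j$. Conditioning on the other examples and using (3),

$$\mathbb E_S\operatorname{diam}\pi(z_j,V_t^I)\le\mathbb E_S\operatorname{diam}\pi\big(z_j,V_t^{I\cup\{j\}}\big)\le\bar q_c(\pi)\big(\psi_t(I\cup\{j\})+c\big).\tag{15}$$

When the set is a single point, its image has diameter zero and the conditional inequality is trivial.

*Step 2: the hierarchy.* Let $S'$ and $S''$ agree with $S$ outside $I$. Denote their iterates by $u,v$ at time $t$ and by $u^+,v^+$ at time $t+1$. Put $\hat x'_j=\pi(z'_j,u)$ and $\hat x''_j=\pi(z''_j,v)$. The projection in (5) is non-expansive and $\sum_j\nu_t(j)=1$. Adding and subtracting $\tau_t\nabla_wf(v,\hat x'_j,y'_j)$ and applying (7) gives

$$\|u^+-v^+\|\le(1+\sigma\tau_t)\|u-v\|+\tau_t\sum_j\nu_t(j)\big\|\nabla_wf(v,\hat x'_j,y'_j)-\nabla_wf(v,\hat x''_j,y''_j)\big\|.$$

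For $j\in I$, the last norm is at most $2L_{\mathcal W}$. For $j\notin I$, we have $z'_j=z''_j=z_j$, and (2) bounds it by $\Gamma_{\mathcal X}\operatorname{diam}\pi(z_j,V_t^I)$. Take the supremum over $S',S''$ and then the expectation. By (15),

$$\psi_{t+1}(I)\le(1+\sigma\tau_t)\psi_t(I)+2L_{\mathcal W}\tau_t\sum_{j\in I}\nu_t(j)+g\tau_t\sum_{j\notin I}\nu_t(j)\big(\psi_t(I\cup\{j\})+c\big).\tag{16}$$

*Step 3: bounding the hierarchy.* Define $a_t\in\mathbb R^n$ and $b_t\in\mathbb R$ by $a_0=0$, $b_0=0$ and

$$a_{t+1}=(1+\kappa\tau_t)a_t+2L_{\mathcal W}\tau_t\nu_t,\qquad b_{t+1}=(1+\kappa\tau_t)b_t+g\tau_t\big(\langle\nu_t,a_t\rangle+c\big).$$

These quantities are nonnegative, because $1+\kappa\tau_t\ge1+\sigma\tau_t\ge0$. We claim that

$$\psi_t(I)\le\sum_{i\in I}a_t(i)+b_t\qquad\text{for every }I.\tag{17}$$

This holds at $t=0$. Assume it at time $t$ for all sets, and let $U$ be its right side for a given $I$. Then $\psi_t(I\cup\{j\})\le U+a_t(j)$ for $j\notin I$. Extending the last sum in (16) to all $j$,

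$$\psi_{t+1}(I)\le(1+\kappa\tau_t)U+2L_{\mathcal W}\tau_t\sum_{j\in I}\nu_t(j)+g\tau_t\big(\langle\nu_t,a_t\rangle+c\big).$$

The right side equals $\sum_{i\in I}a_{t+1}(i)+b_{t+1}$, which proves (17).

*Step 4: averaging over the batches.* Write

$$r_{s,t}=\prod_{s<u<t}(1+\kappa\tau_u),\qquad H_t=\sum_{s<t}\tau_sr_{s,t},$$

so that $H_T=H(\kappa)$. Differentiating $H_{t+1}=(1+\kappa\tau_t)H_t+\tau_t$ in $\kappa$ and unrolling gives

$$H'(\kappa)=\sum_{t<T}\tau_tr_{t,T}H_t.\tag{18}$$

We have $a_t=2L_{\mathcal W}\sum_{s<t}\tau_sr_{s,t}\nu_s$. Hence $\sum_ia_T(i)=2L_{\mathcal W}H(\kappa)$, and (6) gives $\mathbb E\langle\nu_t,a_t\rangle\le2L_{\mathcal W}H_t/n$. Therefore

$$\mathbb Eb_T\le g\sum_{t<T}\tau_tr_{t,T}\Big(\frac{2L_{\mathcal W}H_t}n+c\Big)=\frac{2L_{\mathcal W}g}nH'(\kappa)+cgH(\kappa).$$

Applying (17) with $I=\{i\}$ and averaging over $i$ and the batches yields (8). $\square$

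**Proof of Theorem 4.2 and Corollary 4.3** Inequality (9) combines Lemma 3.1 with (8). The recursion for $H_t$ gives

$$\kappa H_t=\prod_{u<t}(1+\kappa\tau_u)-1.$$

For $\kappa>0$ this implies $H(\kappa)\le h(\kappa)$, and both equal $\mathcal T$ at $\kappa=0$. For $\kappa\ge0$ we also have $r_{t,T}H_t\le H(\kappa)$, so (18) gives $H'(\kappa)\le\mathcal TH(\kappa)$. Taking $c=c^*=0$ proves (10). The statement for $J^*$ uses the second part of Lemma 3.1.

If $\kappa=g-\mu<0$, the product above is nonnegative, so $H_t\le1/|\kappa|$. Then (18) gives $H'(\kappa)\le H(\kappa)/|\kappa|\le1/\kappa^2$. Thus $H+gH'\le\mu/(\mu-g)^2$, which proves the corollary. $\square$

**Proof of (12)** Each iterate moves by at most $L_{\mathcal W}\tau_t$ at step $t$, so $\operatorname{diam}V_t^{\{i\}}$ grows by at most $2L_{\mathcal W}\tau_t$. It remains zero unless $i$ has been drawn at one of the steps $0,\dots,t$, and at most $t+1$ indices have been drawn. Sum over $t$ and average over $i$. $\square$

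**Proof of Lemma 5.1** Let $V$ have diameter $r>0$, and fix $w\in V$. Suppose that $m(z,w)>\Gamma_{\mathcal W}r$, and let $w'\in V$. If the attacks at $w$ and $w'$ share the iterate $x^k$, with $k<K$, then (13) shows that their gradients at $x^k$ have the same signs. They therefore share $x^{k+1}$. By induction, $\pi^{\rm sign}(z,V)$ is a single point. Its diameter is always at most $2\epsilon\sqrt d$, so

$$\mathbb E_z\operatorname{diam}\pi^{\rm sign}(z,V)\le2\epsilon\sqrt d\,\Pr[m(z,w)\le\Gamma_{\mathcal W}r]\le2\epsilon\sqrt d\,\Gamma_{\mathcal W}\rho\,r.\qquad\square$$

**Proof of Theorem 5.3**

*Step 1: the random function.* Let $\chi$ be smooth, supported in $(-1,1)^d$, and equal to one near $[-\frac12,\frac12]^d$. Let $\xi_{l,k}$, for $l\ge1$ and $k\in\mathbb Z^d$, be independent and uniform on $[-1,1]^d$. With $a_l=a_02^{-5l/4}$, put

$$P=\sum_{l\ge1}P_l,\qquad P_l(x)=2^{-l}a_l\sum_{k\in\mathbb Z^d}\langle\xi_{l,k},2^lx-k\rangle\,\chi(2^lx-k).$$

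At most $2^d$ terms of $P_l$ are active at any point. Its derivatives up to order two are thus bounded by $C_da_02^{-l/4}$. A small $a_0>0$, depending only on $d$, gives the stated bounds on $P$.

*Step 2: a martingale of densities.* Fix a label $y$, a coordinate $j$ and a bounded cube $Q$. Below, $C$ denotes deterministic constants that do not depend on $l,w,x,u$. For $l\ge0$ set

$$X_l(w,x)=\partial_jf(w,x,y)+\alpha\sum_{1\le i\le l}\partial_jP_i(x),\qquad Y_l(x)=\alpha\sum_{i>l}\partial_jP_i(x).$$

For each $i$ and $x$ there is $k$ with $\|2^ix-k\|_\infty\le\frac12$. Then $\partial_jP_i(x)$ equals $a_i\xi_{i,k}[j]$ plus an independent term. So $Y_l(x)$ is the sum of two independent uniform variables, of half-widths $\alpha a_{l+1}$ and $\alpha a_{l+2}$, and an independent remainder. It has a density $\phi_{l,x}$ that is bounded by $C2^{5l/4}$ and is $C2^{5l/2}$-Lipschitz. Define

$$F_l(w,u)=\int_Q\phi_{l,x}\big(u-X_l(w,x)\big)\,dx.$$

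Since $Y_{l-1}=\alpha\partial_jP_l+Y_l$ is a sum of independent terms, $\phi_{l-1,x}(v)=\mathbb E\,\phi_{l,x}(v-\alpha\partial_jP_l(x))$. Consequently

$$\mathbb E[F_l(w,u)\mid P_1,\dots,P_{l-1}]=F_{l-1}(w,u).$$

*Step 3: a uniform bound.* Given the earlier levels, $F_l(w,u)$ depends on at most $C2^{ld}$ of the vectors $\xi_{l,k}$. Changing one of them alters the integrand on a set of volume at most $C2^{-ld}$, and hence alters $F_l$ by at most $C2^{-ld+5l/4}$. Because $d\ge3$, the squares of these bounds sum to at most $C2^{-l/2}$. McDiarmid's inequality gives

$$\Pr\big[|F_l(w,u)-F_{l-1}(w,u)|>2^{-l/8}\big]\le2\exp(-2^{l/4}/C).$$

By (13), $F_l$ and $F_{l-1}$ are $C2^{5l/2}$-Lipschitz in $(w,u)$. Take a $2^{-3l}$-net of $\mathcal W\times[-3,3]$ with at most $C2^{3l(p+1)}$ points. A union bound and the Borel–Cantelli lemma show that, almost surely, for all large $l$,

$$\sup_{\mathcal W\times[-3,3]}|F_l-F_{l-1}|\le2^{-l/8}+C2^{-l/2}.$$

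The right side is summable and each $F_l$ is bounded. Hence $F^*=\sup_l\sup_{\mathcal W\times[-3,3]}F_l$ is almost surely finite.

*Step 4: small margins.* Let $0<s\le1$. Choose $l$ so large that $|Y_l(x)|\le s$ for all $x$ and all values of the coefficients. If $|\partial_j(f+\alpha P)(w,x,y)|\le s$, then $|X_l(w,x)|\le2s$. In that case the probability density $u\mapsto\phi_{l,x}(u-X_l(w,x))$ is supported in $[-3s,3s]$. For every $w\in\mathcal W$, it follows that

$$\operatorname{vol}\{x\in Q:|\partial_j(f+\alpha P)(w,x,y)|\le s\}\le\int_{-3s}^{3s}F_l(w,u)\,du\le6F^*s.\tag{19}$$

Almost surely, such a bound holds for all $y$, all $j$ and all cubes $[-N,N]^d$ with $N\in\mathbb N$.

Now fix $K,\lambda,\epsilon$ and $\mathcal D$. Each offset $x^k-x$ is determined by the signs encountered so far. It therefore belongs to a finite set depending only on $d,K,\lambda,\epsilon$. Choose a cube containing all inputs and their perturbations. Apply (19) to each offset, coordinate and label, multiply by the supremum of the input density, and sum. This proves (14) for $s\le1$. Taking $\rho\ge1$ covers $s>1$. $\square$

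**Proof of Theorem 6.1**

*Step 1: the problem.* Put

$$\vartheta=\frac1{8(1+g\mathcal T)},\qquad R=\frac\epsilon q,\qquad a=\vartheta\epsilon,\qquad M=(1-4\vartheta)\epsilon,$$

where $\epsilon>0$ is small enough that $|\sigma|R+\Gamma_{\mathcal X}\epsilon\le L_{\mathcal W}/4$ and $\Gamma_{\mathcal X}R\le L_{\mathcal X}$. Take $\mathcal W=[-R,R]$, $w_0=0$ and $\lambda=\epsilon$. The input is uniform on $[-a,a]$. Independently, the label takes the values $1,-1,0$ with probabilities $\vartheta/2,\ \vartheta/2,\ 1-\vartheta$.

Choose a smooth odd function $\varphi$ with $0\le\varphi'\le1$, equal to $0$ on $[0,2a]$ and to $M$ on $[\epsilon-a,\infty)$. This is possible because $M<\epsilon-3a$. Let $\chi$ be smooth, supported in $(-2a,2a)$, and equal to one near $[-a,a]$. Define

$$f(w,x,y)=-\frac\sigma2w^2-\frac{L_{\mathcal W}}2yw-\Big(\Gamma_{\mathcal X}w\mathbf 1_{y=0}+\frac{L_{\mathcal X}}2y\Big)\varphi(x)+\iota\,\chi(x)\Big(\frac{wx}R+\frac{x^2}{2a}\Big).$$

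The supports of $\varphi'$ and $\chi$ are disjoint. For small $\iota>0$ we therefore have $|\partial_wf|\le L_{\mathcal W}$, $|\partial_xf|\le L_{\mathcal X}$ and $|\partial_x\partial_wf|\le\Gamma_{\mathcal X}$, while $\partial_w^2f=-\sigma$. This gives (1), (2) and (13), and also (7) once $|\sigma|\tau_t\le1$.

For $|x|\le a$ we have $\partial_xf=\iota(w-\theta)/R$, where $\theta=-Rx/a$ is uniform on $\mathcal W$. So (14) holds, and

$$\pi(z,w)=x+\epsilon\operatorname{sgn}(w-\theta).$$

Almost surely, $\operatorname{diam}\pi(z,V)$ equals $2\epsilon$ when $\inf V<\theta<\sup V$ and equals zero otherwise. Hence $\bar q(\pi)=\epsilon/R=q$.

For $w\ne\theta$, the induced loss and the negative weight gradient at the attacked input are

$$f_\pi(w,z)=-\frac\sigma2w^2-\frac{L_{\mathcal W}}2yw-M\Big(\Gamma_{\mathcal X}w\mathbf 1_{y=0}+\frac{L_{\mathcal X}}2y\Big)\operatorname{sgn}(w-\theta),\tag{20}$$

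$$v(z,w)=\sigma w+\frac{L_{\mathcal W}}2y+\Gamma_{\mathcal X}M\mathbf 1_{y=0}\operatorname{sgn}(w-\theta).\tag{21}$$

For fixed $T$, the iterates driven by (21) lie in a finite set that does not depend on the sample. Ties $w_t=\theta_i$ thus have probability zero and can be ignored in part (a).

*Step 2: a formula for the gap.* Let

$$\bar y=\frac1n\sum_iy_i,\qquad G(w)=\frac1n\sum_i\mathbf 1_{y_i=0}\operatorname{sgn}(w-\theta_i)-(1-\vartheta)\frac wR.$$

By (21), $w_T$ does not depend on $\theta_i$ when $y_i\ne0$. Hence $\mathbb E[y_i\operatorname{sgn}(w_T-\theta_i)]=\mathbb E[y_iw_T]/R$, and (20) gives

$$\mathrm{GG}_n(\pi,A_\pi)=\frac12\Big(L_{\mathcal W}+\frac{L_{\mathcal X}M}R\Big)\mathbb E[\bar yw_T]+\Gamma_{\mathcal X}M\,\mathbb E[w_TG(w_T)].\tag{22}$$

*Step 3: linearization.* Put $\tau=\mathcal T/T$ and $\kappa'=\sigma+(1-\vartheta)(1-4\vartheta)g$. The update is

$$w_{t+1}=\Pi_{\mathcal W}\Big[(1+\kappa'\tau)w_t+\tau\Big(\frac{L_{\mathcal W}}2\bar y+\Gamma_{\mathcal X}MG(w_t)\Big)+\tau\zeta_t\Big],$$

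where, given $S$, the $\zeta_t$ are martingale differences bounded by $2L_{\mathcal W}$. Let $E_n=\max_{t\le T}|\tau\sum_{u<t}\zeta_u|$. The maximal Azuma inequality gives $\|E_n\|_{L^4}=\mathcal O(T^{-1/2})=\mathcal O(1/n)$.

To control $G$, set $U_i=\theta_i+3R\,\mathbf 1_{y_i\ne0}$. These variables are independent with a common continuous distribution function. For $w\in\mathcal W$,

$$\mathbf 1_{y_i=0}\operatorname{sgn}(w-\theta_i)=\mathbf 1_{U_i<w}+\mathbf 1_{U_i\le w}-\mathbf 1_{U_i\le R}.$$

Two classical facts about empirical distribution functions now apply. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\sup_w|G(w)|\|_{L^4}=\mathcal O(n^{-1/2})$. The asymptotic equicontinuity in Donsker's theorem gives

$$\sup_{w\in\mathcal W,\ |w|\le r_n}|G(w)-G(0)|=o_{\mathbb P}(n^{-1/2})\quad\text{whenever }r_n\to0\text{ in probability}.\tag{23}$$

In particular, $N=|\bar y|+\sup|G|+E_n$ satisfies $\|N\|_{L^4}=\mathcal O(n^{-1/2})$.

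Up to and including the first step at which the projection acts, the discrete Gronwall inequality bounds the unprojected point by $CN$, with $C$ independent of $n$ and $T$. If $CN\le R$, the projection therefore never acts. If $CN>R$, then $|w_t|\le R<CN$. In both cases $\max_t|w_t|\le CN$, and the first case has probability tending to one.

Let $Z=\frac{L_{\mathcal W}}2\bar y+\Gamma_{\mathcal X}MG(0)$, and compare $w_t$ with the solution of

$$\hat w_{t+1}=(1+\kappa'\tau)\hat w_t+\tau Z,\qquad \hat w_0=0.$$

When the projection never acts, Gronwall's inequality bounds $|w_T-\hat w_T|$ by a constant times $E_n+\max_t|G(w_t)-G(0)|$. Also $\hat w_T=H(\kappa')Z$ and $H(\kappa')\to h(\kappa')$. By (23),

$$w_T=h(\kappa')Z+o_{\mathbb P}(n^{-1/2}),\qquad G(w_T)=G(0)+o_{\mathbb P}(n^{-1/2}).$$

*Step 4: part (a).* The products $n\bar yw_T$ and $nw_TG(w_T)$, and their linearized versions, are bounded by a constant times $nN^2$. This sequence is bounded in $L^2$, so the products are uniformly integrable. Direct computation gives

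$$n\,\mathbb E\bar y^2=\vartheta,\qquad\mathbb E[\bar yG(0)]=0,\qquad n\,\mathbb EG(0)^2=1-\vartheta.$$

Consequently

$$n\,\mathbb E[\bar yw_T]\to\frac{L_{\mathcal W}\vartheta}2h(\kappa'),\qquad n\,\mathbb E[w_TG(w_T)]\to\Gamma_{\mathcal X}M(1-\vartheta)h(\kappa')\ge0.$$

We have $M/R\ge q/2$. Moreover $\kappa'\ge\kappa-5\vartheta g$, so $h(\kappa')\ge e^{-5/8}h(\kappa)\ge h(\kappa)/2$. Substituting in (22),

$$\liminf_{n\to\infty}n\,\mathrm{GG}_n(\pi,A_\pi)\ge\frac\vartheta{16}L_{\mathcal W}(L_{\mathcal W}+L_{\mathcal X}q)\,h(\kappa),$$

which is (a).

*Step 5: part (b).* Let $S^\pm$ consist of $n-1$ copies of $(0,0)$ and one example $(0,\pm1)$. All thresholds are zero, and for these examples (21) also holds at $w=0$. Both runs stay at zero until the last example is drawn.

Take $n$ so large that $|\sigma|\tau\le1$. After that draw the two runs equal $\pm w_t$, where $w_t>0$ and

$$w_{t+1}\ge\min\{R,\ (1-|\sigma|\tau)w_t+\tau v_0\},\qquad v_0=\min\{L_{\mathcal W}/2,\ \Gamma_{\mathcal X}M\}.$$

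Choose $r\in(0,R]$ with $|\sigma|r\le v_0/2$. Considering $w_t\le r$ and $w_t>r$ separately gives $w_{t+1}\ge\min\{r,w_t+\tau v_0/2\}$. With probability tending to one, the last example is drawn during the first $\lfloor T/2\rfloor$ steps. On this event $w_T\ge\min\{r,v_0\mathcal T/4\}$, which proves the claim for $\delta_n$.

At the test example $z=(0,-1)$, (20) gives $f_\pi(w,z)-f_\pi(-w,z)\ge L_{\mathcal X}M$ for every $w>0$. The difference is zero when $w=0$. This proves the claim for $\Delta_n$. $\square$

**Proof of Proposition 6.2** Take one label and $d=p+1$, and write $x=(x',x[d])$. Let $\mathcal W$ be the unit ball, $w_0=0$, and

$$f(w,x)=x[d]-\langle w,\Pi_{\mathcal W}(x')\rangle.$$

Conditions (1) and (2) hold with the stated constants. Let $x[d]=0$, and let $x'$ be uniform on the standard basis of $\mathbb R^p$. Let $J$ decrease the last coordinate by $\epsilon\min\{1,n|\langle w,x'\rangle|\}$. Then

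$$\mathbb E_z\|J(z,w)-J(z,w')\|\le\frac{\epsilon n}p\|w-w'\|_1\le\frac{\epsilon n}{\sqrt p}\|w-w'\|.$$

One shuffled pass with batches of size one and step size $1/n$ returns $w_T=\frac1n\sum_ix'_i$. Every training example has $\langle w_T,x'_i\rangle\ge1/n$, so the empirical $J$-risk is at most $-\epsilon$. Since $\|w_T\|_1=1$, the population $J$-risk is at least $-(\epsilon n+1)/p$. Both claims follow by taking $p$ large. $\square$
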